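# How Much Privacy Amplification Can Padding and Sampling Provide?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Padding-and-sampling frequency oracles estimate item frequencies from set-valued data under local differential privacy (LDP). A user pads her set to $\ell$ items, samples one, and randomizes it. Wang, Li and Jha found that the sampling amplifies privacy for randomized response, but not for local hashing. We ask how much amplification an arbitrary randomizer can obtain, and we allow a sample of any size $m$. For pure $\epsilon$-LDP on a domain of size $d\ge2\ell$ with $e^\epsilon\le 2d/\ell$, we determine the optimal variance for every $m$, up to universal constants. For $m=1$ we determine it exactly: it is attained by fully amplified randomized response or by unamplified subset selection. Larger samples behave differently. When also $d\ge e^\epsilon\ell^2$, amplification reduces the variance by a factor $\Theta(\min\{m,\ell/m,L\})$, where $L=\max\{1,\ln(1/\epsilon)\}$. On such domains, $\Theta(\max\{\sqrt\ell,\ell/L\})$ sampled items are necessary and sufficient to come within a constant factor of reading the whole set.**

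## I. Introduction

Local differential privacy (LDP) lets an untrusted aggregator learn statistics about a population, because every user randomizes her data before sending it. In many applications this data is a set of items, such as purchases or visited pages. The basic task is then to estimate how many users hold each item.

A standard tool is **padding and sampling** [1], [2]. Each user pads her set to size $\ell$, samples one item, and passes it to a randomizer. Wang, Li and Jha [1] showed that Generalized Randomized Response (GRR) may then be run with the larger budget $\ln(\ell(e^\epsilon-1)+1)$, while Optimized Local Hashing (OLH) may not exceed $\epsilon$ at all. OLH is the better of the two on large domains, so in their protocol amplification is lost when the domain is large.

We ask whether this loss is inherent in sampling. We allow every randomizer, including those that are not private on their own, and require only that sampling followed by randomization be $\epsilon$-LDP. We also let the randomizer see $m$ sampled items. This models, for example, a device that keeps a small sample of its history and discards the rest. The endpoint $m=\ell$ is understood: the optimal variance is $\Theta(\ell/\epsilon^2)$ for $\epsilon\le1$ [3], [4]. Running such a protocol on the sample, without amplification, gives variance $\Theta(\ell^2/(m\epsilon^2))$.

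With one sampled item, the loss is inherent. As the domain grows, no randomizer improves on the variance $4\ell^2e^\epsilon/(e^\epsilon-1)^2$ of OLH, even in the constant.

With more items, amplification returns. In the limit of large domains and then large $\ell$, two items divide that variance by four, at every $\epsilon$. The gain from $m$ items is of order $m^2$ until $m$ reaches $\ln(1/\epsilon)$ or the accuracy of the whole set is attained. Table I shows the resulting rates. In particular, for small enough $\epsilon$, about $\sqrt\ell$ items are as useful as all $\ell$.

| Protocol | Order of the variance |
|---|---|
| One item, OLH [1] | $\ell^2/\epsilon^2$ |
| $m$ items, no amplification | $\ell^2/(m\epsilon^2)$ |
| $m\le L$ items, optimal (this paper) | $(\ell+\ell^2/m^2)/\epsilon^2$ |
| $m\ge L$ items, optimal (this paper) | $(\ell+\ell^2/(mL))/\epsilon^2$ |
| Whole set, optimal [3], [4] | $\ell/\epsilon^2$ |

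TABLE I. Variance per user and item for $\epsilon\le1$ and $d\ge3\ell^2$, with $L=\max\{1,\ln(1/\epsilon)\}$.

Our contributions, all for pure LDP and domain size $d\ge2\ell$, are the following.

- We determine the optimal variance up to universal constants for all $d$, $\ell$, $m$ and $\epsilon\le\ln(2d/\ell)$. The upper bound uses new randomizers built from Laguerre polynomials.
- We find the exact optimum for $m=1$. We also find the sharp constant in the limit of large $d$ and then large $\ell$, for $m=2$ at every $\epsilon$ and for every fixed $m$ at small enough $\epsilon$.
- We extend the lower bound to biased estimators and sequentially interactive protocols, for sufficiently many users.

**Roadmap.** Section II gives background, and Section III states the problem and the main theorem. Section IV proves the exact results. Section V presents the randomizers, and Section VI proves that they are optimal. Sections VII and VIII discuss related work and conclude. Two lemmas on polynomials are proved in the Appendix.

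## II. Background

We write $A\lesssim B$ if $A\le CB$ for a universal constant $C$, and $A\asymp B$ if also $B\lesssim A$. The norm $\|\cdot\|$ is Euclidean, and $\Delta h(j)=h(j+1)-h(j)$. For $\epsilon>0$ we put
$$\gamma=e^\epsilon,\qquad \eta=\gamma-1,\qquad \kappa=\eta^2/\gamma,\qquad L=\max\{1,\ln(1/\epsilon)\}.$$
Note that $\eta\ge e^{-L}$, and that $\kappa\asymp\eta^2\asymp\epsilon^2$ for $\epsilon\le1$.

### A. Local Privacy and Frequency Oracles

**Definition 1** ($\epsilon$-LDP)**.** *A randomized algorithm $\Psi$ is $\epsilon$-LDP if $\Pr[\Psi(v)=y]\le\gamma\Pr[\Psi(v')=y]$ for all inputs $v,v'$ and all reports $y$.*

We take report sets to be finite. Public randomness, such as a hash function, counts as part of the report.

Two randomizers for a single item $x$ will appear. GRR with budget $\epsilon'$ reports an item, giving weight $e^{\epsilon'}$ to $x$ and weight $1$ to every other item. *Subset selection* [5], [6] reports a $t$-subset of the domain, giving weight $\gamma$ to the subsets that contain $x$ and weight $1$ to the rest. OLH [7] is a hashed counterpart of subset selection.

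### B. Polynomial Inequalities

We use four classical facts [8]. In the first three, $P$ is a real polynomial of degree at most $s$.

- **(P1)** If $|P|\le1$ on $[0,c]$, then $|P'(0)|\le2s^2/c$ (Markov).
- **(P2)** If $|P|\le1$ on $[-1,1]$, then $|P'(\theta)|\le s/\sqrt{1-\theta^2}$ on $(-1,1)$ (Bernstein).
- **(P3)** If $|P|\le1$ on $[-1,1]$, then $|P|\le(1+\sqrt2)^s$ on the complex unit disc.
- **(P4)** A real trigonometric polynomial $H$ of degree at most $s$ with values in $[a,b]$ satisfies $H'^2\le s^2(H-a)(b-H)$ (Bernstein–Szegő).

The Laguerre polynomials are $\mathcal L_j(\alpha)=\sum_i\binom ji(-\alpha)^i/i!$. Their differences in $j$ are $\Delta^i\mathcal L_j(\alpha)=(-\alpha)^i\frac{j!}{(j+i)!}\mathcal L^{(i)}_j(\alpha)$, where $\mathcal L_j^{(i)}$ is the generalized Laguerre polynomial. For $\alpha\ge0$ one has $|\mathcal L_j^{(i)}(\alpha)|\le\binom{j+i}{j}e^{\alpha/2}$ [9, Eq. 18.14.8]. Hence
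$$|\Delta^i\mathcal L_j(\alpha)|\le \alpha^ie^{\alpha/2}/i!\qquad(i\ge0).\tag{1}$$

## III. Sampling Several Items under LDP

### A. Problem Definition and Main Result

After padding, each user holds an $\ell$-subset $\mathbf v$ of a domain $D$ of size $d$, which includes the dummy items. Throughout, $1\le m\le\ell\le d/2$. We write $p=\ell/d$ for the density and $\beta=m/\ell$ for the sampling rate.

**Definition 2** ($m$-PSFO)**.** *An $m$-item padding-and-sampling frequency oracle consists of a randomizer $Q$ on $m$-subsets of $D$ and an estimator $\Phi$ that maps reports to $\mathbb R^D$. The user draws a uniform $m$-subset $S\subseteq\mathbf v$ and reports $\Psi(\mathbf v)=Q(S)$. We require that $\Psi$ be $\epsilon$-LDP and that $\mathrm E\,\Phi(\Psi(\mathbf v))=1_{\mathbf v}$ for all $\mathbf v$. The variance of the oracle is*
$$\max_{\mathbf v}\ \frac1d\,\mathrm E\,\|\Phi(\Psi(\mathbf v))-1_{\mathbf v}\|^2 .$$
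*The infimum of the variance over all $m$-PSFOs is denoted by $V_m$.*

The aggregator adds up the estimates of all users. We call an oracle *unamplified* if $Q$ is itself $\epsilon$-LDP. Define
$$k=\min\{m,L\},\qquad \Lambda=\ln\Big(e+\frac1{\beta L}\Big),\qquad r=\min\Big\{m,\max\Big\{1,\frac L\Lambda\Big\}\Big\}.$$
Thus $1\le r\le k$.

**Theorem 1** (Optimal Variance)**.** *If $e^\epsilon\le2d/\ell$, then*
$$V_m\ \asymp\ V^*:=\frac\ell\kappa+\min\Big\{\frac{d}{\eta^2r^2},\ \frac{\ell^2}{\kappa\,mk}\Big\}.$$
*The best unamplified $m$-PSFO has variance $\asymp\ell^2/(\kappa m)$.*

The first term is the cost of privacy when the whole set is available. For $m=1$, the two terms in the minimum are the orders of the variances of amplified GRR and of OLH. A sample of size $m$ improves them by the factors $r^2$ and $mk$.

If $d\ge\gamma\ell^2$, the second term attains the minimum, because $r^2\le mk$. Amplification then gains a factor $\Theta(\min\{m,\ell/m,L\})$. Moreover, $V_m\lesssim V_\ell$ exactly when $m\gtrsim\max\{\sqrt\ell,\ell/L\}$.

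The proof of Theorem 1 is completed in Section VI-D. We will use
$$W^*:=\min\{\kappa,\ p\eta^2r^2+\kappa\beta k\}\ \asymp\ \ell/V^* .$$

### B. Reduction to a Single Report

A *profile* is a function $g\ge0$ on $m$-subsets of $D$ that is not identically zero. It represents the probability of one report, up to scale. Put $f(\mathbf v)=\mathrm E_{S\subseteq\mathbf v}\,g(S)$, and call $g$ *admissible* if $\max f\le\gamma\min f$. Privacy constrains only $f$, while nonnegativity constrains $g$. All our bounds come from the interplay of these two constraints.

Let $\mathbf v$ be uniform, let $X=1_{\mathbf v}-p\mathbf 1$, and let $\sigma^2=p(1-p)d/(d-1)$. The covariance of $X$ is $\sigma^2$ times the projection orthogonal to $\mathbf 1$, and $\|X\|^2=\sigma^2(d-1)$. Define
$$\mu=\mathrm E[fX],\qquad W(g)=\frac{\|\mu\|^2}{\sigma^2(\mathrm Ef)^2}.$$
Let $W_m$ be the maximum of $W(g)$ over admissible profiles. It exists by compactness.

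**Lemma 1** (Symmetrization)**.** *We have $V_m=p(1-p)\big((d-1)/W_m-1\big)$. In particular, $V_m\le\ell/W_m$. The same holds for unamplified oracles if the maximum is restricted to profiles with $\max g\le\gamma\min g$.*

*Proof.* In any $m$-PSFO, each possible report $y$ has the admissible profile $g_y(S)=\Pr[Q(S)=y]$, and $\|\mathrm E[X\mid y]\|^2=\sigma^2W(g_y)$. Put $Y=\Phi(y)-p\mathbf 1$, so that $\mathrm E[Y\mid\mathbf v]=X$. Then
$$\sigma^2(d-1)=\mathrm E\langle Y,X\rangle=\mathrm E\langle Y,\mathrm E[X\mid y]\rangle\le\big(\sigma^2W_m\,\mathrm E\|Y\|^2\big)^{1/2}.$$
Since $\mathrm E\|Y-X\|^2=\mathrm E\|Y\|^2-\sigma^2(d-1)$, the lower bound follows.

Conversely, scale a maximizing $g$ so that $\mathrm Eg=\mathrm Ef=1$. Report a permutation $\pi$ of $D$ with probability $g(\pi^{-1}S)/d!$. Given $\mathbf v$, this probability is $f(\pi^{-1}\mathbf v)/d!$, so the protocol is $\epsilon$-LDP.

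The vector $\mathrm E[\pi\mu\mid\mathbf v]$ is constant on $\mathbf v$ and on its complement, and its coordinates sum to zero. It is therefore a multiple of $X$. Its inner product with $X$ is $\|\mu\|^2=\sigma^2W_m$. Hence $Y=(d-1)\pi\mu/W_m$ is unbiased for $X$, and $\|Y\|^2=\sigma^2(d-1)^2/W_m$. This gives equality. Both directions respect the restriction $\max g\le\gamma\min g$. □

We record two identities. First, $\mathrm E[X\mid S]=\frac{d-\ell}{d-m}(1_S-\frac md\mathbf 1)$, and so
$$\mu=\frac{d-\ell}{d-m}\,\mathrm E\Big[g(S)\Big(1_S-\frac md\mathbf 1\Big)\Big].\tag{2}$$

Second, suppose that $f(\mathbf v)=h(J)$, where $J=|\mathbf v\cap T|$ for a set $T$ of size $1\le t<d$. Fix $x\in T$ and $x'\notin T$. Let $J'$ count the items of $T$ in a uniform $(\ell-1)$-subset of $D\setminus\{x,x'\}$. Since $\Pr[x\in\mathbf v,\,x'\notin\mathbf v]=\sigma^2$, we have $\mu_x-\mu_{x'}=\sigma^2\,\mathrm E\Delta h(J')$. Hence
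$$W(g)=\frac{\sigma^2t(d-t)}{d}\left(\frac{\mathrm E\,\Delta h(J')}{\mathrm E\,h(J)}\right)^2.\tag{3}$$
Here $\mathrm EJ=pt$ and $\mathrm EJ'\le p(t-1)$. The first factor is at least $pt/4$ when $t\le\lceil d/2\rceil$. For such profiles the user only needs to report the set $\pi(T)$.

## IV. Exact Results for Small Samples

### A. One Item: Full Amplification or None

**Theorem 2** (Optimal 1-PSFO)**.** *For every $\epsilon>0$, we have $V_1=p^2(d-1)^2/\chi-p(1-p)$, where*
$$\chi=\max\Big\{\frac{d-1}{(1+d/(\ell\eta))^2},\ \max_{\ell\le t\le d-\ell}\frac{t(d-t)}{(t+d/\eta)^2}\Big\}.$$
*The optimum is attained by GRR with budget $\ln(\ell\eta+1)$ or by subset selection with budget $\epsilon$.*

*Proof.* A profile is now a vector $g$ with mean $\bar g$. We have $W(g)=\sigma^2d\,\chi(g)/\ell^2$, where $\chi(g)=\|g-\bar g\mathbf 1\|^2/(d\bar g^2)$. By Lemma 1, it suffices to show that the largest admissible value of $\chi(g)$ is $\chi$.

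Sort $g$ in decreasing order and write $g=g_d\mathbf 1+\sum_{t<d}c_t1_{[t]}$ with $c_t\ge0$. Admissibility says that the top $\ell$ entries sum to at most $\gamma$ times the bottom $\ell$. This is equivalent to
$$g_d\ge\sum_tc_tb_t,\qquad b_t=\frac{\min\{t,\ell\}-\gamma\max\{0,t-d+\ell\}}{\ell\eta}.$$
Thus $g$ is a nonnegative combination of $\mathbf 1$ and the vectors $u_t=1_{[t]}+b_t\mathbf 1$, which may have negative entries. The coordinate sum of $u_t$ is
$$s_t=\begin{cases}t\,(1+d/(\ell\eta)),&t\le\ell,\\ t+d/\eta,&\ell\le t\le d-\ell,\\ (d-t)\,(d/\ell-1+d/(\ell\eta)),&t\ge d-\ell.\end{cases}$$
All these sums are positive, and $\chi(u_t)=t(d-t)/s_t^2$. Since $d/\ell\ge2$, the first and third cases give $\chi(u_t)\le\chi(u_1)$. So $\mathbf 1$ and all $u_t$ lie in the convex cone $\{g:\|g-\bar g\mathbf 1\|\le\sqrt{d\chi}\,\bar g\}$, and hence so does $g$.

Finally, $u_1$ is proportional to the profile of amplified GRR. For $\ell\le t\le d-\ell$, the vector $u_t$ is proportional to the profile of subset selection. These profiles are admissible. □

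As $d\to\infty$, the best $t$ is about $d/(\gamma+1)$, and $V_1\to4\ell^2/\kappa$. This is the variance given for OLH in [1].

### B. Several Items: A Quadratic Gain

**Theorem 3** (Sharp Constant on Large Domains)**.** *Fix $m$ and $\epsilon$. For every $\ell\ge m$,*
$$\liminf_{d\to\infty}V_m\ge\frac{4\ell^2}{\kappa m^2}.$$
*Suppose that $\binom{2m}{2i}/\binom mi\le(\gamma+1)/\eta$ for all even $i\le m$. Then*
$$\limsup_{d\to\infty}V_m\le\big(1+O_{m,\epsilon}(1/\ell)\big)\frac{4\ell^2}{\kappa m^2}.$$

The condition holds for $m\le2$ at every $\epsilon$, for $m=3$ when $\epsilon\le\ln\frac32$, and for any $m$ when $\epsilon\le4^{-m}$.

*Proof.* By Lemma 1, we must compare $W_m$ with $\kappa m^2/(4\ell)$. We use
$$\max_{a>0}\ (a-1)(\gamma-a)/a^2=\kappa/4,\tag{4}$$
where the maximum is attained at $a=2\gamma/(\gamma+1)$.

*Lower bound.* Take a maximizing $g$ with $\min f=1$. Then $g\le\gamma\binom\ell m$. We need only consider those $d$ for which $W(g)\ge\kappa m^2/(4\ell)$. Since $|\mu_x|\le2\gamma p$, the unit vector $w=\mu/\|\mu\|$ then has $\|w\|_\infty=o(1)$. It is also orthogonal to $\mathbf 1$. So for each real $\theta$,
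$$z_x(\theta)=(d^{-1/2}\cos\theta+w_x\sin\theta)^2$$
is a distribution on $D$ whose atoms are uniformly $o(1)$.

Let $H(\theta)$ be the expectation of $g$ on $m$ independent draws from $z(\theta)$, with value $0$ if an item repeats. This is a trigonometric polynomial of degree at most $2m$. With probability $1-o(1)$, a sequence of $\ell$ such draws has no repeats. Exchangeability therefore gives $1-o(1)\le H\le\gamma+o(1)$.

Also $H(0)=(1-o(1))\mathrm Ef$, and (2) gives $H'(0)=(2+o(1))\sqrt d\,\|\mu\|$. Since $d\sigma^2\to\ell$, (P4) and (4) yield
$$(4+o(1))\,\ell\,W(g)=H'(0)^2/H(0)^2\le m^2\kappa+o(1).$$

*Upper bound.* With $z=\sin^2\theta$, put
$$B(z)=\frac{\gamma+1}2-\frac\eta2\cos2m\theta=\sum_ib_i\binom miz^i(1-z)^{m-i},$$
where $b_i=\frac{\gamma+1}2-\frac\eta2(-1)^i\binom{2m}{2i}/\binom mi$. By assumption, $b_i\ge0$. Take $g(S)=b_{|S\cap T|}+c$.

Sampling with and without replacement differ by at most $m^2/\ell$ in total variation. Hence $f(\mathbf v)=B(|\mathbf v\cap T|/\ell)+c+O_{m,\epsilon}(1/\ell)$. Since $1\le B\le\gamma$, some $0\le c=O_{m,\epsilon}(1/\ell)$ makes $g$ admissible.

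Let $d\to\infty$ with $|T|/d\to z$. In (3), $J$ and $J'$ become binomial, so $\mathrm Eh(J)\to B(z)+c$ and $\ell\,\mathrm E\Delta h(J')\to B'(z)$. Therefore
$$W(g)\to\frac{z(1-z)B'(z)^2}{\ell\,(B(z)+c)^2}=\frac{m^2(B(z)-1)(\gamma-B(z))}{\ell\,(B(z)+c)^2}.$$
Choose $z$ with $B(z)=2\gamma/(\gamma+1)$ and apply (4). □

For $m=2$, the weights are $(b_0,b_1,b_2)=(1,\,2e^\epsilon-1,\,1)$. The user thus favors reporting sets that contain *exactly one* of her two sampled items. Whatever her input, a given set has this property with probability at most about $1/2$. This is why the weight may exceed $e^\epsilon$.

## V. Proposed Method

The weights in Theorem 3 become negative when $m$ is large compared with $L$. We now give profiles for the whole range of parameters. In this section, $\gamma p\le2$.

### A. Two Basic Profiles

**Amplified GRR.** Fix an item $x$ and take $g=1+(\eta/\beta)1[x\in S]$. Then $f=1+\eta1[x\in\mathbf v]$, and (3) gives
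$$W_m\gtrsim p\eta^2.\tag{5}$$

**Intersection.** Take $g=1+\eta1[S\cap T\ne\emptyset]$ with $t=\lceil d/(2m\gamma)\rceil$. This is PrivSet [10] applied to the sample, and it is unamplified. We have $\Delta h(j)\ge\eta\beta(1-\beta j)$, so $\mathrm E\Delta h(J')\ge\eta\beta/2$. Also $\mathrm Eh(J)\le1+\eta\beta pt\le7/2$. By (3),
$$W_m\ge W(g)\gtrsim pt\,\eta^2\beta^2\gtrsim\kappa\beta.\tag{6}$$

### B. The Laguerre Profile

Let $\epsilon\le1/e$, so that $e^L=1/\epsilon$. We look for a profile $1+\epsilon G/6$. Privacy requires the average of $G$ over the samples of each input to be bounded by a constant. Nonnegativity allows $G$ itself to be as large as $1/\epsilon$ in absolute value.

Laguerre polynomials use this room. If $N\sim\mathrm{Bin}(j,\rho)$, then $\mathrm E\binom Ni=\binom ji\rho^i$, and so
$$\mathrm E\,\mathcal L_N(\alpha)=\mathcal L_j(\rho\alpha).\tag{7}$$
By (1), the right side is bounded for all $j$ when $\rho\alpha\le1$. Its slope at $j=0$ is $-\rho\alpha$, which is $\alpha$ times the rate at which items are seen.

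The construction has three parameters: a set $T$ of size $t$, a number $\alpha>0$, and a cutoff $s$. Put $\rho=\beta/20$ and $b=\rho\alpha$.

**Step 1: Thin the sample.** Draw $K\sim\mathrm{Bin}(\ell,\rho)$. If $K\le m$, keep a uniform $K$-subset of $S$, and let $N$ count the kept items that lie in $T$.

**Step 2: Score it.** Let $G(S)=\mathrm E\big[\mathcal L_N(\alpha)\,1[K\le m,\ N\le s]\ \big|\ S\big]$.

**Step 3: Report.** Use the profile $g=1+\epsilon G/6$ as in Lemma 1.

On the event $K\le m$, sampling and thinning together act like keeping each item of $\mathbf v$ independently with probability $\rho$. From now on, $K$ and $N$ refer to this independent experiment. If $|\mathbf v\cap T|=j$, then (7) gives
$$\mathrm E_{S\subseteq\mathbf v}G(S)=\mathcal L_j(b)-\mathrm{err}(j),\qquad \mathrm{err}(j)=\mathrm E\big[\mathcal L_N(\alpha)\,1[K>m\text{ or }N>s]\big].$$

**Lemma 2** (Laguerre Profile)**.** *Let $b\le1$, $t\le\lceil d/2\rceil$ and $p(t-1)b\le1/40$. Suppose that $|G|\le1/\epsilon$, that $|\mathrm{err}(j)|\le1/4$ for $j\le\min\{t,\ell\}$, and that $|\Delta\mathrm{err}(j)|\le b/4$ for $j<\min\{t,\ell\}$. Then $g$ is admissible and $W(g)\gtrsim\epsilon^2ptb^2$.*

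*Proof.* Clearly $g>0$. By (1), $|\mathcal L_j(b)-\mathrm{err}(j)|\le\sqrt e+1/4<2$. Hence $|f-1|\le\epsilon/3$, which implies admissibility.

Next, $\Delta\mathcal L_0(b)=-b$, and $|\Delta^2\mathcal L_j(b)|\le b^2$ by (1). Therefore
$$|\mathrm E\Delta\mathcal L_{J'}(b)+b|\le b^2\,\mathrm EJ'\le b/40.$$
It follows that $|\mathrm E\Delta h(J')|\ge\epsilon b/12$. Now apply (3). □

### C. Choosing the Parameters

**Theorem 4** (Upper Bound)**.** *If $e^\epsilon\le2d/\ell$, then $W_m\gtrsim W^*$, and hence $V_m\lesssim V^*$.*

*Proof.* If $\epsilon>1/e$, then $k=r=1$, and (5) and (6) suffice. Let $\epsilon\le1/e$. We show that
$$W_m\gtrsim\epsilon^2\min\{1,\beta k\}\qquad\text{and}\qquad W_m\gtrsim\epsilon^2\min\{1,pr^2\}.$$

*First bound.* Take $\alpha=\min\{k,1/\rho\}$, $s=m$ and $t=\lceil1/(40pb)\rceil$. Since $b\ge\rho$, we have $t\le\lceil d/(2m)\rceil$. By (1), $|G|\le e^{\alpha/2}\le1/\epsilon$.

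We have $\Pr[K\ge m]\le\binom\ell m\rho^m\le(e/20)^m$ and $\alpha\le m$. Hence
$$|\mathrm{err}(j)|\le e^{\alpha/2}(e/20)^m\le(e^{3/2}/20)^m<1/4.$$
Replacing an item outside $T$ by an item of $T$ matters only if that item is kept. So $\Delta\mathrm{err}(j)=\rho\,\mathrm E[\Delta\mathcal L_{N'}(\alpha)1[K'\ge m]]$, where $N'$ and $K'$ are the counts among the other $\ell-1$ items. By (1),
$$|\Delta\mathrm{err}(j)|\le\rho\alpha e^{\alpha/2}(e/20)^m\le b/4.$$
Lemma 2 gives $W_m\gtrsim\epsilon^2b\gtrsim\epsilon^2\min\{1,\beta k\}$.

*Second bound.* This follows from the first bound if $\beta k>1$, and from (5) if $r<100$. Otherwise take
$$\alpha=1/\rho,\qquad s=\lfloor r/10\rfloor,\qquad t=\min\{\lfloor s^2/100\rfloor,\lceil1/(40p)\rceil\}.$$
Then $b=1$, $10\le s\le m/10$, $s\le L/(10\Lambda)$ and $\rho s\le1$. For $N\le s$,
$$|\mathcal L_N(\alpha)|\le2^s\alpha^s/s!\le\big(40e/(\beta s)\big)^s.$$
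The logarithm of the right side is at most $5s+s\Lambda+s\ln(L/s)\le L/2+L/10+L/e<L$. Hence $|G|\le1/\epsilon$.

For $j\le\min\{t,\ell\}$ and $\xi\ge1$,
$$\mathrm E\big[\xi^N|\mathcal L_N(\alpha)|\big]\le\sum_i\binom ji\frac{\xi^i}{i!}(1-\rho+\rho\xi)^{j-i}\le\exp\big(2\sqrt{j\xi}+j\rho(\xi-1)\big).$$
For $\xi=e$ this is at most $e^{s/2}$. So the event $N>s$ contributes at most $e^{-s/2}$ to $|\mathrm{err}(j)|$.

If $N\le s$ and $K>m$, at least $m/2$ items outside $T$ are kept. The latter event is independent of $N$ and has probability at most $(e/10)^{m/2}\le e^{-5s}$. Taking $\xi=1$ shows that it contributes at most $e^{s/5-5s}$.

Thus $|\mathrm{err}|\le1/8$ and $|\Delta\mathrm{err}|\le1/4$. Lemma 2 gives $W_m\gtrsim\epsilon^2pt\gtrsim\epsilon^2\min\{1,pr^2\}$. □

## VI. Optimality

We bound the Fisher information in one report. This amounts to bounding the gradient of the report's probability with respect to the item frequencies. The largest coordinates of the gradient give the term $p\eta^2r^2$ of $W^*$, and the remaining coordinates give $\kappa\beta k$.

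### A. The Hard Inputs

Declare $\ell$ items of $D$ to be dummies, and let $I$ consist of the other $d-\ell$. For $z\in[0,1]^I$, draw $u\subseteq I$ by including each $x$ independently with probability $z_x$. If $|u|\le\ell$, pad $u$ to size $\ell$ with uniformly random distinct dummies. Otherwise use the set of all dummies. Let $P_z$ be the law of the resulting input. We take $z$ in the box $\mathcal Z=[p/200,\,p/100]^I$, where $\sum_xz_x\le\ell/100$.

Fix an admissible $g$, scaled so that $\min f=1$. For $u\subseteq I$, let $f(u)\in[1,\gamma]$ be the mean of $f$ on the input obtained from $u$. Then $F(z)=\mathrm E_{P_z}f$ is the multilinear extension of $u\mapsto f(u)$.

For $R\subseteq I$ with $|R|\le m$, let $\bar g(R)\ge0$ be the mean of $g$ over the $m$-sets $S$ with $S\cap I=R$. The dummies in a sample are uniformly distributed. So for $|u|\le\ell$,
$$f(u)=\binom\ell m^{-1}\sum_{R\subseteq u,\ |R|\le m}\bar g(R)\binom{\ell-|u|}{m-|R|}.\tag{8}$$

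Now let $\zeta$ be supported on a set $U\subseteq I$ with $|U|\le\ell$. Give each $x\in U$ its own slot among $\ell$ slots. The slot holds $x$ with probability $\zeta_x$, and all unoccupied slots hold dummies. Sampling $m$ slots shows that
$$F(\zeta)=\binom\ell m^{-1}\sum_{R\subseteq U,\ |R|\le m}\bar g(R)\Big(\prod_{x\in R}\zeta_x\Big)\,e_{m-|R|}\big((1-\zeta_x)_{x\in U\setminus R},1,\dots,1\big).\tag{9}$$
Here $e_j$ is the elementary symmetric polynomial, and there are $\ell-|U|$ trailing ones. This is a polynomial identity, so it also holds for complex $\zeta$. Its right side has degree at most $m$.

In Sections VI-B and VI-C we assume $\beta\le1/4$ and put $t_0=\lfloor k/(4\beta)\rfloor$. Then $k/(8\beta)\le t_0\le\ell/4$.

### B. The Largest Coordinates

For $1\le t\le t_0$, let $\lambda_t=4\beta t\le L$ and $s_t=\lceil8L/\ln(e+L/\lambda_t)\rceil$. Note that $s_t$ is nondecreasing in $t$.

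**Lemma 3** (Adding One Item)**.** *Let $u,T\subseteq I$ be disjoint, with $|u|\le\ell/4$ and $1\le|T|=t\le t_0$. Then*
$$\Big|\sum_{x\in T}\big(f(u\cup\{x\})-f(u)\big)\Big|\lesssim\eta\min\{m,s_t\}^2.$$

*Proof.* Let $h(j)$ be the mean of $f(u\cup T')$ over the $j$-subsets $T'\subseteq T$. The sum in question is $t\Delta h(0)$. It is the derivative at $0$ of $\theta\mapsto F(1_u+\theta1_T)$. By (9), this polynomial has degree at most $m$, and it maps $[0,1]$ into $[1,\gamma]$. So (P1) gives $t|\Delta h(0)|\le\eta m^2$. It remains to treat the case $s:=s_t\le m$. Write $\lambda=\lambda_t$.

Call a function on $\{0,\dots,t\}$ *absolutely monotone* if it is a nonnegative combination of the functions $j\mapsto\binom ji$. Products of such functions are absolutely monotone. For $c>t$, so is $1/(c-j)$, since its $i$-th difference at $0$ is $i!/(c(c-1)\cdots(c-i))$.

Put $M=\ell-|u|-m\ge\ell/2$. By the Chu–Vandermonde identity,
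$$\omega(j):=\frac{\binom{M+m}m}{\binom{M+m-j}m}=\sum_{i\le j}\binom ji\frac{m(m+1)\cdots(m+i-1)}{M(M-1)\cdots(M-i+1)}.$$
By (8), $h$ is a nonnegative combination of the functions $\binom ji\binom{M+m-j}{m-a}$ with $0\le a\le m$. The product $\omega(j)\binom{M+m-j}{m-a}$ is a positive multiple of $\prod_{c=1}^a(M+c-j)^{-1}$. Hence $\omega h$ is absolutely monotone.

For $N\sim\mathrm{Bin}(t,\theta)$, define the polynomials $A(\theta)=\mathrm E[\omega(N)h(N)]$ and $Z(\theta)=\mathrm E\,\omega(N)$. Both have nonnegative coefficients, and $Z\le A\le\gamma Z$ on $[0,1]$. The $i$-th coefficient of $Z$ is at most $\binom{m+i-1}i(2t/\ell)^i$. Therefore
$$Z(\theta)\le(1-2t\theta/\ell)^{-m}\le e^{\lambda\theta}\qquad(0\le\theta\le m/\lambda).$$

Put $\xi=L/\lambda\ge1$. Then $s/(e\lambda)\ge8\xi/(e\ln(e+\xi))\ge\sqrt{e+\xi}$, and in particular $s\ge\lambda$. Evaluating $Z$ at $s/\lambda$ shows that its coefficients of degree above $s$ sum to at most
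$$(e\lambda/s)^s\le(e+\xi)^{-s/2}\le e^{-L}\le\eta.$$
Lemma 5 in the Appendix now gives $|(A-Z)'(0)|\lesssim\eta s^2$. Finally,
$$(A-Z)'(0)=t\,\omega(1)\,\Delta h(0)+t\,(\omega(1)-1)(h(0)-1).$$
Here $\omega(1)=1+m/M$, so the last term lies in $[0,\lambda\eta]$. Hence $t|\Delta h(0)|\lesssim\eta s^2$. □

### C. The Remaining Coordinates

**Lemma 4** (Spread Directions)**.** *Let $z\in\mathcal Z$ and $w\in\mathbb R^I$, with $\|w\|_\infty\le1/10$ and $\|w\|^2\le t_0/100$. Put $z_x(\theta)=(\sqrt{z_x}+\theta w_x)^2$ and $\phi(\theta)=(F(z(\theta))-1)/\eta$. Then $\phi'(0)^2\lesssim k^2\phi(0)$.*

*Proof.* We have $0\le\phi\le1$ on $[-1,1]$. By Lemma 6 in the Appendix, it suffices to show that $|\phi(\theta)|\le e^{4k}$ for complex $|\theta|\le1$.

Let $\pi_x=4(z_x+w_x^2)\le1$ and $\zeta_x=z_x(\theta)/\pi_x$. Then $|\zeta_x|\le1/2$ and $\sum_x\pi_x\le\ell/20$. Let $U$ contain each $x$ independently with probability $\pi_x$. Let $\zeta^U$ equal $\zeta$ on $U$ and $0$ elsewhere. By multilinearity,
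$$\phi=\mathrm E_U\,\phi_U,\qquad \phi_U=(F(\zeta^U)-1)/\eta.$$
We always have $|\phi_U|\le\prod_{x\in U}(|\zeta_x|+|1-\zeta_x|)\le2^{|U|}$. So the sets with $|U|>\ell/2$ contribute at most
$$2^{-\ell/2}\,\mathrm E\,4^{|U|}\le2^{-\ell/2}e^{3\ell/20}\le1.$$
We bound the contribution of the sets with $|U|\le\ell/2$ in two ways.

*Using the degree.* By (9), $\phi_U$ has degree at most $2m$ in $\theta$. It maps $[-1,1]$ into $[0,1]$. By (P3), $|\phi_U|\le6^m$.

*Using nonnegativity.* Let $y$ be a nonnegative vector. Suppose that $y_{-x}$, the vector without its entry $y_x$, has at least $\ell/2$ entries equal to $1$. For $1\le j\le m$,
$$j\,e_j(y)\ge j\,e_j(y_{-x})\ge(\ell/2-j+1)\,e_{j-1}(y_{-x}).$$
Hence $\partial\ln e_j/\partial y_x\le4\beta$.

Put $\delta_x=|1-\zeta_x|-(1-|\zeta_x|)\in[0,1]$. Take absolute values in (9), and compare each term with the same term at the real point $|\zeta^U|$. Since $\bar g\ge0$,
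$$|F(\zeta^U)|\le F(|\zeta^U|)\exp\Big(4\beta\sum_{x\in U}\delta_x\Big)\le\gamma\exp\Big(4\beta\sum_{x\in U}\delta_x\Big).$$
Because $4\beta\delta_x\le1$, the mean of the right side over all $U$ is at most $\gamma\exp(8\beta\sum_x\pi_x\delta_x)$.

Next, $|1-\zeta_x|+1-|\zeta_x|\ge1$, so
$$\delta_x\le|1-\zeta_x|^2-(1-|\zeta_x|)^2=2(|\zeta_x|-\mathrm{Re}\,\zeta_x)=4(\mathrm{Im}\,\theta)^2w_x^2/\pi_x.$$
The exponent is thus at most $32\beta\|w\|^2\le L$. These sets therefore contribute at most $(\gamma e^L+1)/\eta\le4e^{2L}$ to $|\phi|$.

Altogether, $|\phi|\le1+\min\{6^m,4e^{2L}\}\le e^{4k}$. □

### D. From Information to Error

**Theorem 5** (Information in One Report)**.** *For every $\epsilon>0$, every admissible profile and every $z\in\mathcal Z$,*
$$p\,\|\nabla F(z)\|^2\lesssim W^*F(z)^2.$$

*Proof.* Write $a=\nabla F(z)$ and $F=F(z)$. Since $1\le F\le\gamma$, we have $\eta(F-1)\le\kappa F^2$. By Bessel's inequality,
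$$\sum_xz_x(1-z_x)a_x^2\le\mathrm{Var}\,f(u)\le\eta(F-1)\le\kappa F^2.$$
Thus $p\|a\|^2\lesssim\kappa F^2$, which settles the case $\beta>1/4$. Assume $\beta\le1/4$, and order the items so that $|a_1|\ge|a_2|\ge\cdots$.

*The first $t_0$ coordinates.* We have
$$(1-z_x)a_x=\mathrm E\big[1[x\notin u]\,(f(u\cup\{x\})-f(u))\big].$$
Fix $t\le t_0$. Sum this identity over the positive coordinates among the first $t$, and separately over the negative ones. Lemma 3 applies when $|u|\le\ell/4$. By Chebyshev's inequality, the other case has probability at most $1/\ell$, so it contributes at most $\eta$. Hence
$$t\,|a_t|\lesssim\eta\min\{m,s_t\}^2.$$

Let $t\ge r^2$. Since $r\le L$, we have $1/(\beta L)\le(L/\lambda_t)(4t/r^2)$, and so
$$\Lambda\le\ln(e+L/\lambda_t)\,\big(1+\ln(4t/r^2)\big).$$
Either $r=m$ or $r\ge L/\Lambda$. In both cases $\min\{m,s_t\}\lesssim r(1+\ln(t/r^2))$. For $t<r^2$ we use $|a_t|\le\eta$. This gives
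$$\sum_{t\le t_0}a_t^2\lesssim\eta^2r^2+\eta^2r^4\sum_{t\ge r^2}\frac{(1+\ln(t/r^2))^4}{t^2}\lesssim\eta^2r^2.\tag{10}$$

*The other coordinates.* Let $a'$ be $a$ with its first $t_0$ coordinates set to zero. If $\|a'\|^2\le t_0\|a'\|_\infty^2$, then $\|a'\|^2$ is at most the left side of (10). Otherwise, apply Lemma 4 with $w=\sqrt{t_0}\,a'/(10\|a'\|)$. We have
$$\eta\,\phi'(0)=2\sum_x\sqrt{z_x}\,w_xa_x\gtrsim\sqrt{pt_0}\,\|a'\|.$$
Therefore $p\|a'\|^2\lesssim(k^2/t_0)\,\eta(F-1)\lesssim\kappa\beta kF^2$.

Together with (10) and $F\ge1$, this gives $p\|a\|^2\lesssim(p\eta^2r^2+\kappa\beta k)F^2$. □

In a *sequentially interactive* protocol, each user reports once, and her randomizer $Q$ may depend on the earlier reports. For every history, sampling $m$ items and applying $Q$ must be $\epsilon$-LDP.

**Theorem 6** (Lower Bound for All Estimators)**.** *Let $n$ users draw their inputs independently from a distribution $P$ on $\ell$-sets, and let $\psi_x=\Pr_P[x\in\mathbf v]$. For every $\epsilon>0$, every sequentially interactive protocol and every estimator $\hat\psi$,*
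$$\sup_P\ \frac1d\,\mathrm E\|\hat\psi-\psi\|^2\ \gtrsim\ \min\{V^*/n,\ p^2\}.$$

*Proof.* Take $P=P_z$. Given a history, let $F_y(z)$ be the probability of the next report $y$. Theorem 5 is invariant under scaling of the profile, so
$$\sum_y\|\nabla F_y\|^2/F_y\lesssim(W^*/p)\sum_yF_y=W^*/p.$$
Let $\mathcal I_x(z)$ be the Fisher information of the whole transcript about $z_x$. The chain rule gives $\sum_{x\in I}\mathcal I_x(z)\lesssim nW^*/p$ on $\mathcal Z$.

Draw the $z_x$ independently from the squared-cosine density on $[p/200,p/100]$. This density vanishes at the endpoints and has Fisher information $\mathcal I_0\asymp p^{-2}$. Conditionally on the other coordinates, the van Trees inequality [11] states that
$$\mathrm E(\hat\psi_x-\psi_x)^2\ge\frac{(\mathrm E\,\partial\psi_x/\partial z_x)^2}{\mathrm E\,\mathcal I_x+\mathcal I_0}.$$
Here $\partial\psi_x/\partial z_x=\Pr[|u\setminus\{x\}|<\ell]\ge0.99$. Average over the other coordinates and over $x\in I$, using Jensen's inequality and $|I|\ge d/2$. The risk is then $\gtrsim(nW^*/\ell+p^{-2})^{-1}$, as claimed. □

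*Proof of Theorem 1.* The upper bound is Theorem 4. Consider an $m$-PSFO with variance $V$. Averaging its estimates over $n$ users gives risk at most $(V+p)/n$. Theorem 6 with $n\to\infty$ then gives $V+p\gtrsim V^*$.

To remove the term $p$, take $x\notin\mathbf v$ and an input $\mathbf v'$ that contains $x$. By privacy and unbiasedness,
$$\mathrm E[\Phi_x^2\mid\mathbf v]\ge\gamma^{-1}\,\mathrm E[\Phi_x^2\mid\mathbf v']\ge\gamma^{-1}.$$
Hence $V\ge(1-p)/\gamma\ge p/4$, and so $V\gtrsim V^*$.

For unamplified oracles, (6) and Lemma 1 give the upper bound. Conversely, if $\max g\le\gamma\min g$, then $\mathrm{Var}\,g\le\kappa(\mathrm Eg)^2/4$ by (4). The covariance of $1_S$ has operator norm $m(d-m)/(d(d-1))$. So (2) gives $W(g)\le\kappa\beta/4$. Lemma 1 and $V\ge p/4$ now give $V\gtrsim\ell^2/(\kappa m)$. □

## VII. Related Work

Qin et al. [2] used padding and sampling to find frequent items. Wang, Li and Jha [1] defined PSFO and compared its amplification under particular randomizers. PCKV [12] uses amplified GRR for key-value data. These protocols sample one item.

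PrivSet [10], Wheel [3], Collision [4] and the protocol of Zhou et al. [13] process the whole set. The lower bounds in [3], [4], [13] allow such access, so they do not capture the cost of sampling. It was observed in [4], [13] that sampling one item and applying a standard oracle is suboptimal. To our knowledge, the optimum over all randomizers was not known for $m=1<\ell$ or for intermediate $m$. General theorems on amplification by subsampling [14], [15] bound the privacy of a sampled mechanism from the privacy parameters of the base mechanism. We optimize accuracy over the base mechanism.

For a single item, the optimality of subset selection is studied in [5], [6], [16], and the case $\ell=1$ of Theorem 2 is not new. The use of extremal likelihood vectors goes back to Kairouz, Oh and Viswanath [17]. Lemma 1 follows a familiar symmetrization argument; compare [6], [18]. The route from Fisher information to LDP lower bounds follows Barnes, Chen and Özgür [19]. The new step there is Theorem 5.

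The quadratic gain has the same origin as the quadratic relation between sensitivity and degree of Nisan and Szegedy [20], and the bound $\eta m^2$ in Lemma 3 is their argument. Tradeoffs between the degree of a polynomial and the size of its coefficients appear in learning theory [21] and in private release of marginals [22]. Our constraint on the coefficients is one-sided, which is the reason for Lemma 5. Inverting binomial thinning with bounded weights, and limiting such inversions by complex analysis, are ideas from population recovery and species estimation [23]–[25].

## VIII. Conclusions

We determined, up to constants, the variance achievable from $m$ sampled items under pure LDP, for $d\ge2\ell$ and $e^\epsilon\le2d/\ell$. For one item, the choice between full amplification and none made in [1] reflects the exact optimum. For more items, amplification also helps on large domains, by a factor $\Theta(\min\{m,\ell/m,L\})$.

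This factor is unbounded only as $\epsilon\to0$. We have not optimized the constants of the Laguerre profile or evaluated it on data. At moderate $\epsilon$, the two-item profile of Section IV-B is the natural one to try. The corresponding tradeoff under $(\epsilon,\delta)$-LDP is not covered by our bounds.

## Appendix

### A. A Markov Inequality with a One-Sided Constraint

**Lemma 5.** *Let $s\ge1$ be an integer and let $0\le\lambda\le s$. Let $A$ and $Z$ be polynomials with nonnegative coefficients such that $|A(\theta)-Z(\theta)|\le\eta e^{\lambda\theta}$ on $[0,1]$. If the coefficients of $Z$ of degree above $s$ sum to at most $\eta$, then $|(A-Z)'(0)|\lesssim\eta s^2$.*

*Proof.* Write $A-Z=P+A_+-Z_+$, where $\deg P\le s$ and $A_+$, $Z_+$ collect the terms of $A$, $Z$ of degree above $s$. On $[0,1]$ we have $0\le Z_+\le\eta$, and hence $|P+A_+|\le2\eta e^s$.

Take the divided difference at the $s+2$ nodes $i/(s+1)$, $0\le i\le s+1$. It vanishes on $P$. On $\theta^j$ with $j>s$, it equals the complete homogeneous symmetric polynomial of degree $j-s-1$ in the nodes. This is at least $1$, because one node is $1$. On any function, its absolute value is at most $2^{s+1}(s+1)^{s+1}/(s+1)!\le(2e)^{s+1}$ times the supremum norm on $[0,1]$. Since $A_+$ has nonnegative coefficients,
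$$A_+(1)\le2\eta e^s(2e)^{s+1}\le2\eta\cdot15^{s+1}.$$

On $[0,1/15]$ it follows that $0\le A_+(\theta)\le\theta^{s+1}A_+(1)\le2\eta$, and so $|P(\theta)|\le4\eta e^{\lambda\theta}$. The polynomial $P(\theta)(1-\lambda\theta/s)^s$ has degree at most $2s$ and is bounded by $4\eta$ on this interval. By (P1),
$$|P'(0)-\lambda P(0)|\lesssim\eta s^2.$$
The claim follows from $|P(0)|\le\eta$ and $P'(0)=(A-Z)'(0)$. □

### B. A Bernstein Inequality under a Growth Bound

**Lemma 6.** *Let $K\ge1$. Let $\phi$ be a real polynomial with $0\le\phi\le1$ on $[-1,1]$ and $|\phi|\le e^K$ on the complex unit disc. Then $\phi'(0)^2\lesssim K^2\phi(0)$.*

*Proof.* By Cauchy's estimate, every coefficient of $\phi$ is at most $e^K$ in absolute value. Let $P$ be the truncation of $\phi$ to degree $\lceil2K\rceil$. Then $|\phi-P|\le1$ on the disc of radius $1/2$, so $|P|\le2$ on $[-1/2,1/2]$.

Two applications of (P2), on nested intervals, give $|P''|\lesssim K^2$ on $[-1/4,1/4]$. Cauchy's estimate gives $|(\phi-P)''|\lesssim1$ there. By Taylor's theorem, for a universal constant $C$ and all $0\le\theta\le1/4$,
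$$0\le\min\{\phi(\theta),\phi(-\theta)\}\le\phi(0)-|\phi'(0)|\,\theta+CK^2\theta^2.$$
If $\phi(0)>0$, take $\theta=\sqrt{\phi(0)}/(4K)$. If $\phi(0)=0$, then $0$ is a local minimum and $\phi'(0)=0$. □
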